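# Rotational invariant estimator for polynomial noise: a finite-size oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large signal matrix $\mathbf C$ is observed through $\mathbf M=P(\mathbf X_1,\dots,\mathbf X_d)$. Here $P$ is a noncommutative polynomial, $\mathbf X_1$ carries the signal, and the other matrices are independent rotationally invariant noises. For three particular models, Bun, Allez, Bouchaud and Potters found by the replica method that the best rotational invariant estimator is asymptotically a deterministic function of $\mathbf M$. We prove a finite-size form of this statement for every $P$ that is not a composition with a one-variable polynomial of degree at least two. Away from finitely many energies, the mean square distance between the oracle eigenvalues and an explicit shrinkage function is $O((\log N/N)^{1/3})$. The spectra need only be bounded and have sufficiently many distinct points. We show that neither the condition on $P$ nor the condition on the number of points can be removed. We also give conditions under which the spectrum of the signal need not be known.

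## I. Introduction

When the number of variables in a data set is comparable to the number of samples, measured matrices are distorted at leading order. If nothing is known about the eigenvectors of the true $N\times N$ matrix $\mathbf C$, it is natural to use a rotational invariant estimator (RIE). Such an estimator keeps the eigenvectors $\mathbf u_i$ of the observation $\mathbf M$ and changes only its eigenvalues $\lambda_i$. For the Frobenius loss, the best new eigenvalues are the *oracle* values $\xi_i=\langle\mathbf u_i,\mathbf C\mathbf u_i\rangle$.

Following Ledoit and Péché [2], Bun, Allez, Bouchaud and Potters [1] argued that $\xi_i\approx F(\lambda_i)$ for a deterministic function $F$. They computed $F$ for additive noise, multiplicative noise and the information-plus-noise model. This statement has two parts. The first identifies the average of $\xi_i$ over many neighbouring indices, and needs only one resolvent. The second says that the individual $\xi_i$ are close to this average. It is the second part that makes $F(\mathbf M)$ optimal among *all* RIEs.

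The first part is now understood very generally. Fevrier, Nica and Szpojankowski [3] treat any polynomial in a signal and a free noise. They identify $F$ as a conditional expectation and show that no fixed continuous function does better; see also [4], and [5] for polynomial estimators.

The second part is known, with rates better than ours, for sample covariance matrices [6], [7] and deformed Wigner matrices [8]. For general polynomials the closest work is that of Guionnet, Huang and Wang [9]. On the way to bulk universality, they prove a two-resolvent local law and weak quantum unique ergodicity for noncomposite polynomials in Wigner matrices. Their setting does not include a signal or a noise of arbitrary spectrum. Entrywise noise channels, a different problem, are studied in [10].

In this paper we prove the second part, with a rate, for all noncomposite polynomials and essentially arbitrary spectra. Atoms, gaps and singular measures are allowed, and spectral edges need no separate treatment.

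Section II reduces the problem to a trace of two resolvents. Section III states two estimates on that trace. Section IV contains the main theorem and its applications. The proofs of the two estimates are in the appendices.

**Conventions.** Matrices are in bold type, $\operatorname{tr}$ is the normalized trace, and $\|\mathbf A\|_2^2=\operatorname{tr}\mathbf A^*\mathbf A$. We write $\mathcal R=\mathbb C\langle X_1,\dots,X_d\rangle$ for the noncommutative polynomials, $\mathcal R_k$ for those of degree at most $k$, and $|p|$ for the Euclidean norm of the coefficients of $p$. The Wasserstein-1 distance is $d_W$. Throughout, $z=\lambda-i\eta$ with $0<\eta\le1$, and $k_\eta(s)=\eta/(\pi(s^2+\eta^2))$.

## II. The oracle estimator and products of resolvents

### A. The model and the oracle

Let $P\in\mathcal R$ be self-adjoint of degree $n$, with at least two indeterminates occurring in it. For $N\ge3$ we consider
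$$\mathbf M=P(\mathbf X_1,\dots,\mathbf X_d),\qquad \mathbf X_j=\mathbf O_j\mathbf B_j\mathbf O_j^T,\qquad \mathbf C=\varphi(\mathbf X_1).\tag{II.1}$$
The $\mathbf O_j$ are independent Haar orthogonal matrices. The $\mathbf B_j$ are deterministic real symmetric or Hermitian matrices of norm at most $R$, with empirical spectral laws $\mu_j$. The function $\varphi$ is real and Lipschitz, normalized so that $|\varphi|\le1$ on $[-R,R]$.

Simultaneous conjugation changes neither $\lambda_i$ nor $\xi_i$, so the signal may equally well be deterministic. Random spectra are treated by conditioning.

For any orthonormal eigenbasis of $\mathbf M$, the oracle $\widehat{\boldsymbol\Xi}=\sum_i\xi_i\mathbf u_i\mathbf u_i^*$ is the orthogonal projection of $\mathbf C$ on the matrices diagonal in that basis. It therefore does at least as well as every RIE, and for every real function $H$,
$$\|\mathbf C-H(\mathbf M)\|_2^2-\|\mathbf C-\widehat{\boldsymbol\Xi}\|_2^2=\frac1N\sum_i(\xi_i-H(\lambda_i))^2 .\tag{II.2}$$

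### B. Relation between two resolvents and the oracle

As in the work of Cipolloni, Erdős and Schröder on eigenstate thermalization [11], we control individual overlaps by a product of two resolvents.

Let $I\subset\mathbb R$ be compact. Let $\theta:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ near $I$. For a measurable $F:\mathbb R\to[-1,1]$, put $\mathbf G=(z-\mathbf M)^{-1}$, $\mathbf A=\mathbf C-F(\lambda)$ and
$$\Psi(\mathbf X)=\frac\eta\pi\int\theta(\lambda)\operatorname{tr}(\mathbf A\mathbf G\mathbf A\mathbf G^*)\,d\lambda .\tag{II.3}$$

**Lemma 1.** *With $K$ depending only on $I$ and $\theta$,*
$$\frac1N\sum_{i:\lambda_i\in I}\big(\xi_i-(k_\eta*F)(\lambda_i)\big)^2\le\Psi(\mathbf X)+K\eta .$$

*Proof.* Expand the trace, which is real, in the eigenbasis. The diagonal terms contribute
$$\frac1N\sum_i\int\theta(\lambda)\,k_\eta(\lambda-\lambda_i)\,(\xi_i-F(\lambda))^2\,d\lambda .$$
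For $\lambda_i\in I$, removing $\theta$ changes the integral by at most $K\eta$, and Jensen's inequality then applies.

The off-diagonal terms have weights $|\mathbf C_{ik}|^2/N$, of sum at most $1$. Write $\int\theta(\lambda)(z-s)^{-1}d\lambda=u(s)+iv(s)$. Then $v\ge0$, and $u$ is Lipschitz uniformly in $\eta$ because $\theta$ is smooth. By partial fractions,
$$\operatorname{Re}\int\frac{\theta(\lambda)\,d\lambda}{(z-s)(\bar z-s')}=\frac{(u(s)-u(s'))(s-s')+2\eta(v(s)+v(s'))}{(s-s')^2+4\eta^2}\ge-K .$$
These terms therefore contribute at least $-K\eta$. ∎

## III. Two resolvents: uniform estimates

### A. Regular energies

The polynomial $P$ is *composite* if $P=Q(P_0)$, with $P_0\in\mathcal R$ and $Q$ a one-variable polynomial of degree at least two. From now on we assume that $P$ is not composite.

Let $D=\dim\mathcal R_{n-1}=1+d+\dots+d^{n-1}$. For a tuple $\nu=(\nu_1,\dots,\nu_d)$ of probability laws on $[-R,R]$, set
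$$\beta(\nu)=\prod_{j=1}^d\Big(1-\max_{\#S\le D}\nu_j(S)\Big).$$
This number is positive exactly when every $\nu_j$ has more than $D$ points in its support. We call $\lambda\in\mathbb R$ *regular* for $\nu$ if the following two conditions hold.

- **(R1)** $P-\lambda$ is not a product of two nonconstant elements of $\mathcal R$.
- **(R2)** $(\nu_1\otimes\dots\otimes\nu_d)\{t\in\mathbb R^d:P(t)=\lambda\}<\beta(\nu)$.

Volčič's free Bertini theorem [12, Theorem 3.2] states that if $P-\lambda$ factors for infinitely many scalars $\lambda$, then $P$ is composite. At most $1/\beta(\nu)$ energies violate (R2). Hence, **if $\beta(\nu)>0$, all but finitely many energies are regular.**

Regularity is an open condition on $(\nu,\lambda)$ for weak convergence. Indeed, $\beta$ is lower semicontinuous and the left side of (R2) is upper semicontinuous.

We now fix a compact set $\mathcal N$ of tuples $\nu$, and a compact set $I$ of energies that are regular for all $\nu\in\mathcal N$. By openness, some compact neighbourhood $I'$ of $I$ has the same property. We choose $\theta$ supported in $I'$. Constants $K$ depend only on $P,R,\varphi,\mathcal N$ and $I$.

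### B. The free model

Let $x_1,\dots,x_d$ be free self-adjoint variables with laws $\nu_1,\dots,\nu_d$ in a tracial von Neumann algebra $(\mathcal M,\tau)$. Put $y=P(x)$, $c=\varphi(x_1)$, $G=(z-y)^{-1}$ and
$$F_\eta(\lambda)=\frac{\operatorname{Im}\tau(cG)}{\operatorname{Im}\tau(G)}=\frac{\tau(G^*Gc)}{\tau(G^*G)}\in[-1,1].\tag{III.1}$$
This ratio can be computed by linearization and subordination [13], or as in [4]. For additive and multiplicative noise, its limit as $\eta\to0$ is the shrinkage function of [1]; see [3].

**Proposition 2.** *For $\nu\in\mathcal N$, $\lambda\in I'$, $0<\eta\le1$ and every bounded function $h$ of $x_1$,*
$$\big|\tau\big(G^*hG\,(c-F_\eta(\lambda))\big)\big|\le K\|h\| .$$

Without the centering, this quantity is in general of order $1/\eta$. The proof is in Appendix B.

### C. Finite-size correction

Define $\Psi(x)$ by (II.3), with $\tau,c,G$ in place of $\operatorname{tr},\mathbf C,\mathbf G$. Set
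$$w=\frac{\log N}{N}+\sum_{j=1}^dd_W(\mu_j,\nu_j).$$

**Proposition 3.** *For deterministic $F$ and $N^{-1/3}\le\eta\le1$, we have $|\mathbb E\Psi(\mathbf X)-\Psi(x)|\le Kw/\eta^2$.*

The proof is in Appendix C.

## IV. Optimal rotational invariant estimator for polynomial noise

### A. The main result

**Theorem 4.** *Consider the model (II.1) with $P$ noncomposite, and let $\mathcal N$ and $I$ be as in Section III-A. For $\nu\in\mathcal N$, let $\widehat F_\eta=k_\eta*F_\eta$. Then for all $N\ge3$ and $N^{-1/3}\le\eta\le1$,*
$$\mathbb E\,\frac1N\sum_{i:\lambda_i\in I}\big(\xi_i-\widehat F_\eta(\lambda_i)\big)^2\le K\Big(\eta+\frac w{\eta^2}\Big).\tag{IV.1}$$
*In particular, if $\mu=(\mu_1,\dots,\mu_d)\in\mathcal N$, the choices $\nu=\mu$ and $\eta=(\log N/N)^{1/3}$ give the bound $K(\log N/N)^{1/3}$.*

*Proof.* Take $F=F_\eta$ in (II.3). Proposition 2 with $h=c-F_\eta(\lambda)$ gives $|\Psi(x)|\le K\eta$. Now apply Proposition 3 and Lemma 1. ∎

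Suppose that the $\mu_j$ converge, at any speed, to laws with more than $D$ support points. Let $I$ avoid the finitely many exceptional energies of the limit. By openness we may take for $\mathcal N$ a small closed neighbourhood of the limit, and the rate $(\log N/N)^{1/3}$ holds on $I$. This has three consequences.

1. If there is no exceptional energy, $I$ may contain the whole spectrum. By (II.2), the risk of $\widehat F_\eta(\mathbf M)$ then exceeds that of any RIE by at most $K(\log N/N)^{1/3}$. For real matrices this includes the Bayes estimator of the model (II.1), which is an RIE.
2. If the limiting laws have no atoms, neither has the limiting law of $\mathbf M$ [14]. Small neighbourhoods of the exceptional energies then contain a small fraction of the eigenvalues. So the expectation of the full excess loss (II.2) tends to zero for every noncomposite $P$.
3. When $\nu_1=\mu_1$, the proofs do not use the Lipschitz constant of $\varphi$. We may then take $\varphi$ to be an indicator function. The overlap of an individual $\mathbf u_i$ with any spectral subspace of the signal is therefore self-averaging, in the mean square sense of (IV.1).

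### B. Examples

Degrees in a given indeterminate add under multiplication. So a polynomial of degree one in some indeterminate is noncomposite, and every channel that is affine in the signal is covered.

*1) The models of [1].* Additive noise is $P=X_1+X_2$. Here $D=1$, so any two laws other than point masses are allowed. Multiplicative noise is $P=X_1X_2X_1$ with $\mathbf X_1=\sqrt{\mathbf C}$, and the noise may be singular or indefinite.

For the information-plus-noise model with $T>N$ samples, rotate the samples so that the signal occupies the first $N$ columns. This gives
$$P=(X_1+X_2+iX_3)(X_1+X_2-iX_3)+X_4 .$$
Here $\mathbf X_1=\sqrt{\mathbf C}$, the matrices $\mathbf X_2$ and $i\mathbf X_3$ are the symmetric and antisymmetric parts of the first $N$ noise columns, and $\mathbf X_4$ is the Wishart matrix of the remaining columns.

*2) Channels with no exceptional energy.* Consider
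$$\mathbf M=\mathbf C+\mathbf C\mathbf X_2+\mathbf X_2\mathbf C,\qquad\qquad\mathbf M=\sum_{k=2}^d\mathbf X_k\mathbf C\mathbf X_k\quad(d\ge3).$$
A factorization of $P-\lambda$ would factor the top-degree part of $P$. Its coefficients, arranged as a matrix indexed by the beginning and the end of each word, would then have rank one. That is false in both cases. If the limiting laws have no atoms, (R2) also holds everywhere, and the rate applies to the whole loss.

### C. Unknown signal spectrum

The formulas of [1] do not require the spectrum of the signal. This feature survives whenever that spectrum is identifiable.

**Corollary 5.** *Suppose that the noise spectra are known and converge to $\nu_2,\dots,\nu_d$, and that $\mathcal N=\mathcal S\times\{(\nu_2,\dots,\nu_d)\}$. Suppose also that the law of $y$ determines $\nu_1\in\mathcal S$. Then there is an RIE, not depending on $\mu_1$, for which the left side of (IV.1) tends to zero uniformly over signals with $\mu_1\in\mathcal S$.*

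*Proof.* Choose $\widehat\nu_1$ in a finite $1/N$-net of $\mathcal S$ so that the law of $y$ is closest in $d_W$ to the spectral law of $\mathbf M$. The map from $\nu_1$ to the law of $y$ is continuous and injective on a compact set, so its inverse is continuous. Asymptotic freeness [15], applied along convergent subsequences of signals, gives
$$w':=\sup_{\mu_1\in\mathcal S}\mathbb E\,d_W(\widehat\nu_1,\mu_1)\to0 .$$

Use the coupling at the end of Appendix C. Moving $\nu_1$ by a distance $\varepsilon$ changes the two imaginary parts in (III.1) by at most $K\varepsilon\eta^{-2}(1+|\lambda|)^{-2}$. The denominator is at least $\eta(1+|\lambda|)^{-2}/K$. Hence $\widehat F_\eta$ changes by at most $K\varepsilon\eta^{-3}$.

By Theorem 4 with $\nu_1=\mu_1$, the estimator built from $\widehat\nu_1$ has error at most $K(\eta+w\eta^{-2}+w'\eta^{-3})$. Let $\eta\to0$ slowly. ∎

For example, let $P=b_0+\sum_ka_kX_1b_k$, where the $a_k,b_k$ are polynomials in the noise, and put $\Theta_{kl}=\tau(b_ka_l)$. Let $r_m$ be the free cumulants of $\nu_1$. By the moment–cumulant formula, $\tau(y^m)$ equals $\operatorname{Tr}(\Theta^m)\,r_m$ plus a polynomial in $r_1,\dots,r_{m-1}$. So $\nu_1$ is identifiable if $\operatorname{Tr}\Theta^m\ne0$ for all $m$. This holds for $\sum_k\mathbf X_k\mathbf C\mathbf X_k$, with or without further additive noise, because $\Theta$ is then a nonzero Gram matrix.

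### D. The hypotheses cannot be removed

In both examples below, $\mathbf C=\mathbf X_1$ and $\mathbf X_2$ is a GOE matrix with $\operatorname{tr}\mathbf X_2^2\to1$. Changing the signs of both matrices preserves their joint law and $\mathbf M$, and changes the sign of every $\xi_i$. So the expected excess loss of any RIE is at least $\mathbb E\,N^{-1}\sum_i\xi_i^2$.

*A composite polynomial.* Let $\mathbf M=(\mathbf X_1+\mathbf X_2)^2$, with $\mathbf X_1$ an independent copy of $\mathbf X_2$. The sum and the difference of the two matrices are independent, so $\xi_i=\pm\sqrt{\lambda_i}/2+O(N^{-1/2})$ in mean square. The lower bound tends to $1/2$.

*Too few eigenvalues.* Let $\mathbf M=\mathbf X_1\mathbf X_2+\mathbf X_2\mathbf X_1$, where $\mathbf X_1$ has eigenvalues $\pm1$ in equal numbers. Then $\mathbf M$ commutes with $\mathbf X_1$ and almost surely has simple spectrum. Thus $\xi_i=\pm1$, and the lower bound is $1$.

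## V. Conclusion and open problems

Eigenvalue shrinkage attains the oracle far beyond the three models of [1]. For sufficiently rich spectra, the property behind this is the irreducibility of $P-\lambda$.

Several questions remain open. We do not expect the exponent $1/3$ to be optimal: for the sum of two GOE matrices the true order is $1/N$. The constant $K$ comes from a compactness argument and is not explicit. Corollary 5 has no rate. Finally, (IV.1) is an average over eigenvalues, so it says nothing about a single outlier.

## Appendix A. Reminder on free products

We take $\mathcal M$ to be generated by the $x_j$. Let $\mathcal M_j=L^\infty(\nu_j)$ be the subalgebra generated by $x_j$, and $E_j$ the conditional expectation onto it. We write $\langle u,v\rangle=\tau(u^*v)$.

The space $L^2(\mathcal M)$ is spanned by $1$ and by the reduced words, which are products of centered elements taken from successively different $\mathcal M_j$ [16]. Let $Q_j$ be the orthogonal projection on the span of $1$ and the reduced words that do not begin in $\mathcal M_j$. Then
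$$\sum_jQ_jv=(d-1)v+\tau(v)1 .\tag{A.1}$$

Multiplication $L^2(\nu_j)\otimes Q_jL^2(\mathcal M)\to L^2(\mathcal M)$ is unitary. We regard its inverse as an isometry
$$W_j:L^2(\mathcal M)\to L^2(\nu_j)\otimes L^2(\mathcal M),\qquad W_jv=\sum_lh_l\otimes Q_j(h_lv),$$
where the $h_l$ are the orthonormal polynomials of $\nu_j$. Elements of the target are viewed as functions of $t\in\mathbb R$. For $h\in\mathcal M_j$,
$$W_j(hv)=h(t)\,W_jv,\qquad\int W_jv\,d\nu_j=Q_jv,\qquad(\mathrm{id}\otimes\tau)W_jv=E_jv .\tag{A.2}$$

For $a\in\mathcal M_i$ we have
$$Q_j(va)=(Q_jv)a+\mathbf 1_{i=j}\big(\tau(va)-\tau(v)a\big).$$
This is checked directly for $v=1$ and for centered $v\in\mathcal M_i$. For any other reduced word, right multiplication by $a$ does not change the algebra in which the word begins, and both traces vanish. Consequently
$$W_j(va)=(W_jv)a+\mathbf 1_{i=j}\big(E_j(v)a\otimes1-E_j(v)\otimes a\big),\tag{A.3}$$
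where right multiplication of a tensor acts on its second factor.

Let $\delta_j:\mathcal R\to\mathcal R\otimes\mathcal R$ be Voiculescu's liberation derivation [17], defined by $\delta_jX_i=\mathbf 1_{i=j}(X_j\otimes1-1\otimes X_j)$. We write $\delta_jp=\sum p'\otimes p''$, leaving $j$ implicit. The Leibniz rule and (A.3) give
$$W_j(vp)=(W_jv)p+\sum E_j(vp')\otimes p'',\qquad\sum_j\delta_jp=p\otimes1-1\otimes p .\tag{A.4}$$
Polynomials are evaluated at $x$ whenever they are used as operators.

## Appendix B. Proof of Proposition 2

Write $f=P-\lambda$. Fix a monomial of degree $n$ occurring in $P$, and let $\mathcal R'\subset\mathcal R_n$ consist of the polynomials in which it does not occur. Then $\mathcal R_n=\mathcal R'\oplus\mathbb C(z-P)$, and the associated projection $\pi$ onto $\mathcal R'$ is uniformly bounded.

For a Hermitian form $\Delta$ on $\mathcal R_n$, we write $\Delta(p)=\Delta(p,p)$ and $\|\Delta\|=\max_{|p|=1}|\Delta(p)|$.

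### 1. A nondegeneracy lemma

The next lemma says that an approximate eigenvector of $y$ satisfies no relation of degree at most $n$ other than the eigenvalue equation. Its dimension count is in the spirit of Linnell's proof of the Atiyah conjecture for free groups [18]. Its last step is a form of the division algorithm in free algebras [19].

**Lemma 6.** *There is $\kappa>0$ with the following property. Let $\nu\in\mathcal N$ and $\lambda\in I'$. Let $\Delta$ be a positive semidefinite form on $\mathcal R_n$, and $\mathcal H$ a Hilbert space. Let $V_j:\mathcal R_n\to L^2(\nu_j)\otimes\mathcal H$ be linear maps with $V_j(X_jp)=t\,V_jp$ for $p\in\mathcal R_{n-1}$, and put $\bar V_jp=\int V_jp\,d\nu_j$. Suppose that for some $\varepsilon\le\kappa\|\Delta\|$ and all $j$ and $p$,*
$$\Delta(f)\le\varepsilon,\qquad\big|\|V_jp\|^2-\Delta(p)\big|\le\varepsilon|p|^2,\qquad\sum_j\|\bar V_jp\|^2\ge(d-1)\Delta(p)-\varepsilon|p|^2 .\tag{B.1}$$
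*Then $\Delta(p)\ge\kappa\|\Delta\|\,|p|^2$ for all $p\in\mathcal R'$.*

*Proof.* Otherwise take counterexamples with $\kappa\to0$, normalized by $\|\Delta\|=1$. Pass to the limit along an ultrafilter, taking ultraproducts of the spaces $L^2(\nu_j)\otimes\mathcal H$. We obtain a regular pair $(\nu,\lambda)$ and a form $\Delta\ne0$. Its null space $J$ contains $f$ and a nonzero $p_0\in\mathcal R'$.

Multiplication by $t$ and projection on the constants yield a bounded self-adjoint operator $\tilde x_j$ and a projection $\tilde Q_j$ on the ultraproduct $\mathcal K_j$. For polynomials $h$,
$$\tilde Q_jh(\tilde x_j)\tilde Q_j=\Big(\int h\,d\nu_j\Big)\tilde Q_j .\tag{B.2}$$

Let $\mathcal F=\mathcal R_n/J$, with inner product $\Delta$, and let $\mathcal E\subset\mathcal F$ be the image of $\mathcal R_{n-1}$. The limit maps $V_j:\mathcal F\to\mathcal K_j$ are isometries, with
$$V_j(X_jp)=\tilde x_jV_jp\quad(p\in\mathcal R_{n-1}),\qquad\sum_j\|\tilde Q_jV_jp\|^2\ge(d-1)\Delta(p).\tag{B.3}$$
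In particular $X_j(J\cap\mathcal R_{n-1})\subset J$. So each $X_j$ maps $\mathcal E$ to $\mathcal F$, and $1\notin J$ because $\Delta\neq0$.

*Step 1: a trace inequality.* By (B.2), the closed $\tilde x_j$-invariant subspace $\mathcal K_j^0$ generated by $\tilde Q_j\mathcal K_j$ can be identified with $L^2(\nu_j)\otimes\tilde Q_j\mathcal K_j$. On it, $\tilde x_j$ is multiplication by $t$ and $\tilde Q_j$ is the projection on the constants.

For $p\in\mathcal F$, let $t\mapsto p^0(t)$ be the component of $V_jp$ in $\mathcal K_j^0$. For $\nu_j$-almost every $t$, the linear map $p\mapsto p^0(t)$ vanishes on $(X_j-t)\mathcal E$. Let $\Pi(t)$ be the projection on its range. Then
$$V_j\mathcal F\subset\{u\in\mathcal K^0_j:\Pi(t)u(t)=u(t)\ \text{a.e.}\}\oplus(\mathcal K_j^0)^\perp .$$
Comparing the projections on these two subspaces gives
$$\operatorname{Tr}(V_j^*\tilde Q_jV_j)\le\int\operatorname{Tr}\Pi(t)\,d\nu_j(t)\le\dim\mathcal F-\int\dim\big((X_j-t)\mathcal E\big)\,d\nu_j(t).$$
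By (B.3), the left sides sum to at least $(d-1)\dim\mathcal F$. For $t\in\mathbb R^d$, put $s(t)=\sum_j\dim((X_j-t_j)\mathcal E)$. We have shown that
$$\int\big(s(t)-\dim\mathcal F\big)\,d(\nu_1\otimes\dots\otimes\nu_d)(t)\le0 .\tag{B.4}$$

*Step 2: $\dim\mathcal F\ge d\dim\mathcal E$.* The space $\sum_j(X_j-t_j)\mathcal R_{n-1}$ is the hyperplane of elements of $\mathcal R_n$ vanishing at $t$. Its image in $\mathcal F$ has codimension at most one, and is all of $\mathcal F$ if $f(t)\ne0$. Hence
$$s(t)-\dim\mathcal F\ge-\mathbf 1_{P(t)=\lambda}.$$

The map $X_j-t_j$ fails to be injective on $\mathcal E$ for at most $\dim\mathcal E\le D$ values of $t_j$, because eigenvectors of $\tilde x_j$ with distinct eigenvalues are orthogonal. So $s(t)=d\dim\mathcal E$ on a set of measure at least $\beta(\nu)$.

If $d\dim\mathcal E>\dim\mathcal F$, the integral in (B.4) is therefore at least $\beta(\nu)$ minus the measure of $\{P(t)=\lambda\}$. This is positive by (R2), a contradiction.

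*Step 3: $J=\mathbb Cf$.* Every $p\in\mathcal R_n$ is uniquely of the form $a+\sum_jX_jp_j$, with $a\in\mathbb C$ and $p_j\in\mathcal R_{n-1}$. Put
$$L(p)=(a,[p_1],\dots,[p_d])\in\mathbb C\oplus\mathcal E^d.$$
Then $L(J)$ lies in the kernel of the natural surjection $\mathbb C\oplus\mathcal E^d\to\mathcal F$. By Step 2, this kernel has dimension at most one.

Let $g$ be a nonzero element of $J$ of least degree. It is nonconstant, and minimality gives $L(g)\ne0$. For each nonzero $p\in J$ there is thus a scalar $\alpha$ with $L(p-\alpha g)=0$. This means that $p=\alpha g+\sum_jX_jq_j$, with $q_j\in J$ and $\deg q_j<\deg p$. By induction on the degree, $J\subset\mathcal Rg$.

In particular $f=qg$, and (R1) forces $q$ to be constant. So $J=\mathbb Cf$, which contradicts $p_0\in J$. ∎

### 2. Two lower bounds

For $v\in L^2(\mathcal M)$, take $\Delta(p)=\|pv\|_2^2$ and $V_jp=W_j(pv)$. By (A.1) and (A.2), the last two conditions of (B.1) hold with $\varepsilon=0$. Also $\|\Delta\|\ge\|v\|_2^2$. Either $\|fv\|_2^2>\kappa\|v\|_2^2$ or Lemma 6 applies. In both cases,
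$$\|pv\|_2^2+\|fv\|_2^2\ge\kappa\|v\|_2^2\qquad(p\in\mathcal R',\ |p|=1).\tag{B.5}$$

Since $P$ involves two indeterminates, the distance from $X_j-t$ to $\mathbb Cf$ is bounded below for $|t|\le R$ and $\lambda\in I'$. Thus (B.5) gives $(x_j-t)^2+f^2\ge1/K$. Apply $E_j$ and let $t$ vary over the spectrum of $x_j$, to get $E_j(f^2)\ge1/K$. Therefore
$$\|e\|_2\le K\|e(z-y)\|_2\qquad(e\in\mathcal M_j).\tag{B.6}$$

### 3. One resolvent

Proposition 2 is immediate if $\|G\|_2$ is at most a constant $K_0$. We therefore assume $\|G\|_2\ge K_0$, with $K_0$ large. As $\|fG\|_2\le1$, (B.5) then gives
$$|p|\,\|G\|_2\le K\|pG\|_2\qquad(p\in\mathcal R').\tag{B.7}$$

For $p\in\mathcal R_n$, apply (A.4) to the products $1\cdot p$ and $(pG)(z-P)=p$. This yields
$$W_j(pG)=(V_jp)G,\qquad V_jp:=1\otimes p+\sum E_j(p')\otimes p''+\sum E_j(pGP')\otimes P''.\tag{B.8}$$
We regard $V_jp$ as an element of $L^2(\nu_j)\otimes\mathcal R_n$, with the coefficient norm on $\mathcal R_n$. The Leibniz rule shows that $V_j(X_jp)=t\,V_jp$ for $p\in\mathcal R_{n-1}$. We claim that
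$$\|V_jp\|+\|E_j(pG)\|_2\le K|p|\qquad(p\in\mathcal R_n).\tag{B.9}$$

Write $V_jp=\phi+e\otimes(z-P)$, with $\phi\in\mathcal M_j\otimes\mathcal R'$ and $e\in\mathcal M_j$. Then
$$W_j(pG)=\phi G+e\otimes1.$$
Since $W_j$ is an isometry, (B.7) applied pointwise in $t$ gives
$$\|\phi\|\le K|p|+K\|e\|_2/\|G\|_2 .$$
Now multiply the two tensor factors in the identity for $W_j(pG)$. This gives $pG=m(\phi)G+e$, where $m$ denotes multiplication and $\|m(\phi)\|_2\le K\|\phi\|$. Hence $e(z-y)=p-m(\phi)$, and (B.6) gives
$$\|e\|_2\le K(|p|+\|\phi\|).$$
For $K_0$ large, these two inequalities imply $\|V_jp\|\le K|p|$.

Next, (B.8) and the second identity in (A.4) give
$$\sum_j\bar V_jp=(d-1)p+\tau(p)+\tau(pGP)-\tau(pG)P .$$
The coefficient of our fixed monomial shows that $|\tau(pG)|\le K|p|$. Finally, $E_j(pG)=(\mathrm{id}\otimes\tau)\big((V_jp)G\big)$ by (A.2), which completes the proof of (B.9).

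### 4. Two resolvents

We use the subtraction argument of Perron–Frobenius theory. Let
$$\alpha=\min_{0\ne p\in\mathcal R'}\frac{\langle pG,pGc\rangle}{\|pG\|_2^2}\in[-1,1],\qquad b=c-\alpha,\qquad\chi(p,q)=\langle pG,qGb\rangle .$$
The denominators are nonzero by (B.7). The form $\chi$ is Hermitian. The form $\Delta(p,q)=\chi(\pi p,\pi q)$ is positive semidefinite on $\mathcal R_n$ and vanishes at a nonzero element of $\mathcal R'$.

Since $b\in\mathcal M_1$, (B.9) gives
$$|\tau(qG)|+|\tau(qGb)|\le K|q|\qquad(q\in\mathcal R_n).\tag{B.10}$$
As $\chi(z-P,q)=\tau(qGb)$, it follows that
$$\|\chi-\Delta\|\le K.\tag{B.11}$$

By (A.3) and (B.8),
$$W_j(pGb)=(V_jp)Gb+\mathbf 1_{j=1}\big(E_1(pG)b\otimes1-E_1(pG)\otimes b\big).\tag{B.12}$$
Multiply this by $h\in\mathcal M_j$ and take the inner product with $W_j(pG)=(V_jp)G$. The extra terms are bounded by (B.9), (B.10) and the Cauchy–Schwarz inequality in $L^2(\nu_1)$. We obtain
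$$\langle pG,hpGb\rangle=\int h(t)\,\chi\big(V_jp(t)\big)\,d\nu_j(t)+O(\|h\|\,|p|^2).\tag{B.13}$$

If we first integrate (B.12) in $t$, the same bounds give
$$\langle Q_j(pG),Q_j(pGb)\rangle=\chi(\bar V_jp)+O(|p|^2).$$
Summing over $j$ and using (A.1) and (B.10), we find
$$\sum_j\chi(\bar V_jp)=(d-1)\chi(p)+O(|p|^2).\tag{B.14}$$

Finally, $\pi f=z-\lambda$, so $\Delta(f)\le2\eta^2\|G\|_2^2\le2$.

Let $\mathcal H$ be the Hilbert space obtained from $(\mathcal R_n,\Delta)$. By (B.9), (B.11), (B.13) with $h=1$, and (B.14), the conditions (B.1) hold with $\varepsilon=K$. If $\kappa\|\Delta\|\ge K$, Lemma 6 would make $\Delta$ positive definite on $\mathcal R'$, which it is not. So $\|\Delta\|$ is bounded by a constant, and by (B.11) so is $\|\chi\|$.

Now (B.13) with $p=1$ and $j=1$ gives $|\tau(G^*hGb)|\le K\|h\|$. The case $h=1$ reads $|F_\eta(\lambda)-\alpha|\,\|G\|_2^2\le K$. Since $|\tau(G^*hG)|\le\|h\|\,\|G\|_2^2$, we may replace $\alpha$ by $F_\eta(\lambda)$. This proves Proposition 2. ∎

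## Appendix C. Proof of Proposition 3

We compare dimensions $N$ and $m=2N$ along a Brownian motion. Brownian interpolation towards the free limit was used by Parraud [20] in the unitary case. Conditioning on $\det\mathbf O_j$ and absorbing a reflection into $\mathbf B_j$, we may take the $\mathbf O_j$ to be Haar on $SO(N)$.

We use standard consequences of the fact that $SO(k)$, with the Hilbert–Schmidt metric, has Ricci curvature $(k-2)/4$ and diameter $O(\sqrt k)$ [21], [22]. For $k\ge3$, the Haar measure and all heat kernel measures satisfy a Poincaré inequality with constant $O(1/k)$. So do their products. Moreover, the heat semigroup generated by $k^{-1}$ times the Laplacian contracts Lipschitz constants at an exponential rate bounded below in $k$.

**The interpolation.** Let
$$\mathbf D_j=\mathbf O_j\mathbf B_j\mathbf O_j^T\oplus\mathbf O_j'\mathbf B_j\mathbf O_j'^T,$$
where the $\mathbf O_j'$ are independent copies. Put $\mathbf E_{ab}=\mathbf e_a\mathbf e_b^T-\mathbf e_b\mathbf e_a^T$. Let $\mathbf U_j(s)$ be independent Brownian motions on $SO(m)$, started at the identity, with generator $m^{-1}\sum_{a<b}\partial_{j,ab}^2$. Here $\partial_{j,ab}$ differentiates along $\mathbf U_je^{\varepsilon\mathbf E_{ab}}$.

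Set $\mathbf X_j(s)=\mathbf U_j\mathbf D_j\mathbf U_j^T$ and $\psi(s)=\mathbb E\Psi(\mathbf X(s))$. Then $\psi(0)$ is the expectation in dimension $N$, and $\psi(\infty)$ is the expectation for the matrices $\mathbf B_j\oplus\mathbf B_j$. The Lipschitz constant of $\Psi$ in the $\mathbf U_j$ is at most $K\eta^{-2}m^{-1/2}$, so
$$|\psi(s)-\psi(\infty)|\le K\eta^{-2}e^{-s/K}.\tag{C.1}$$

**The derivative.** Let $\mathbf S=\operatorname{diag}(\sigma_a)=\mathbf I_N\oplus(-\mathbf I_N)$. If $\sigma_a=\sigma_b$, the law of $\mathbf D_j$ is invariant under conjugation by $e^{\varepsilon\mathbf E_{ab}}$, so $\mathbb E\,\partial_{j,ab}^2\Psi=0$. We may change the sign of these terms:
$$\psi'(s)=-\frac1m\sum_j\sum_{a<b}\sigma_a\sigma_b\,\mathbb E\,\partial_{j,ab}^2\Psi .$$

The derivative $\partial_{j,ab}$ acts on $\mathbf X_j$, and on $\mathbf A$ if $j=1$, as the commutator with $\mathbf H=\mathbf U_j\mathbf E_{ab}\mathbf U_j^T$. Hence $\partial_{j,ab}^2\operatorname{tr}(\mathbf A\mathbf G\mathbf A\mathbf G^*)$ is a fixed finite linear combination of terms $\operatorname{tr}(\mathbf H\mathbf Y\mathbf H\mathbf Y')$. The matrices $\mathbf Y,\mathbf Y'$ do not depend on $a,b$. They are products of the $\mathbf X_i$, $\mathbf A$, $\mathbf G$ and $\mathbf G^*$, with between two and four resolvents in total.

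Direct computation gives
$$\sum_{a<b}\sigma_a\sigma_b\mathbf E_{ab}\mathbf Y\mathbf E_{ab}=\mathbf S\mathbf Y^T\mathbf S-\operatorname{Tr}(\mathbf S\mathbf Y)\mathbf S.$$
With $\mathbf S_j=\mathbf U_j\mathbf S\mathbf U_j^T$, we therefore have
$$\frac1m\sum_{a<b}\sigma_a\sigma_b\operatorname{tr}(\mathbf H\mathbf Y\mathbf H\mathbf Y')=\frac1m\operatorname{tr}(\mathbf S_j\mathbf Y^T\mathbf S_j\mathbf Y')-\operatorname{tr}(\mathbf S_j\mathbf Y)\operatorname{tr}(\mathbf S_j\mathbf Y').\tag{C.2}$$

By Hölder's inequality, the first term is at most $Km^{-1}\eta^{-2}\|\mathbf G\|_2^2$ in modulus. Since $\frac\eta\pi\int\|\mathbf G\|_2^2\,d\lambda=1$, it contributes at most $K/(N\eta^2)$ to $|\psi'|$.

Both factors of the second term have mean zero. To see this, conjugate all the $\mathbf U_i$ and $\mathbf D_i$ by the matrix that swaps the two blocks. This preserves their joint law and changes the sign of each factor.

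If $\mathbf Y$ contains $k$ resolvents, $\operatorname{tr}(\mathbf S_j\mathbf Y)$ has Lipschitz constant at most $Km^{-1/2}\eta^{-k-1}$ in $(\mathbf U_i,\mathbf O_i,\mathbf O_i')$. Its variance is thus at most $Km^{-2}\eta^{-2k-2}$. By Cauchy–Schwarz, the second term of (C.2) has expectation $O(N^{-2}\eta^{-6})$, and it contributes $O(N^{-2}\eta^{-5})$ to $\psi'$.

For $\eta\ge N^{-1/3}$ we conclude that $|\psi'(s)|\le K/(N\eta^2)$. Integrating up to $s=K\log N$ and using (C.1) gives
$$|\psi(0)-\psi(\infty)|\le\frac{K\log N}{N\eta^2}.$$

**Passing to the free model.** Sum this bound over the dimensions $N,2N,4N,\dots$. By asymptotic freeness [15] and polynomial approximation of the resolvents, the expectations converge to $\Psi(x')$, where $x'$ is a free tuple with laws $\mu_j$. (Moments of fixed degree on $SO(k)$ and $O(k)$ agree for large $k$.) Thus
$$|\mathbb E\Psi(\mathbf X)-\Psi(x')|\le\frac{K\log N}{N\eta^2}.$$

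Finally, realize $x_j$ and $x_j'$ as quantile functions in the $j$th factor of a free product of copies of $L^\infty[0,1]$. Then $\tau|x_j-x_j'|=d_W(\mu_j,\nu_j)$. The resolvent identity and the Lipschitz property of $\varphi$ give
$$|\Psi(x)-\Psi(x')|\le K\eta^{-2}\sum_jd_W(\mu_j,\nu_j).$$
This proves Proposition 3. ∎
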